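# The exact price of a larger step in the restricted Gaussian oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every iteration of the proximal sampler calls a restricted Gaussian oracle (RGO). For potentials on $\mathbb R^d$ whose gradient is $\alpha$-Hölder with constant $L$, Fan, Yuan and Chen (2023) implement this oracle with $O(1)$ queries at step size of order $\eta_1=L^{-2/(1+\alpha)}d^{-\alpha/(1+\alpha)}$. We ask how much step size each further query buys. For every $\alpha\in(0,1]$, the largest step size at which $n$ first-order queries achieve a fixed total variation accuracy is
$$\eta_1\exp\Big((2\pi+o(1))\sqrt{n/(1+\alpha)}\Big).$$
The formula holds until the step size reaches $\eta_2=L^{-2/(1+\alpha)}d^{-\alpha^2/(1+\alpha)^2}$, up to logarithmic factors. It is attained by a new RGO that averages gradients at $n$ correlated Gaussian points in a single parallel round, and no adaptive algorithm improves the constant $2\pi$. Beyond $\eta_2$, a single round needs exponentially many queries in a power of $d$. In particular, $\eta_1$ is the optimal step size at constant cost. The results extend to composite potentials, for which the optimal number of queries is an explicit integral of the modulus of continuity of the gradient.

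## 1 Introduction

Many methods for sampling from a density $\nu\propto e^{-f}$ on $\mathbb R^d$ are built on the proximal sampler of Lee et al. (2021). Its only nontrivial operation is the restricted Gaussian oracle (RGO), which draws from
$$\pi^{X|Y}(x\mid y)\propto\exp\Big(-f(x)-\frac{\|x-y\|^2}{2\eta}\Big).$$
A larger step size $\eta$ reduces the number of iterations and makes each draw harder.

Suppose that $f$ is semi-smooth, that is,
$$\|f'(u)-f'(v)\|\le L\|u-v\|^\alpha\qquad\text{for all }u,v\in\mathbb R^d. \tag{1}$$
Fan et al. (2023) subtract a linear function from $f$ and prove that the remainder fluctuates by $O(L\eta^{(1+\alpha)/2}d^{\alpha/2})$ under a Gaussian of variance $\eta$. While this quantity is $O(1)$, approximate rejection sampling implements the RGO at constant cost. We determine the cost once the fluctuation is large. Three step sizes appear:
$$\eta_1=L^{-\frac2{1+\alpha}}d^{-\frac{\alpha}{1+\alpha}},\qquad \eta_2=L^{-\frac2{1+\alpha}}d^{-\left(\frac{\alpha}{1+\alpha}\right)^2},\qquad \eta_3=L^{-\frac2{1+\alpha}}.$$
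For smooth potentials they are $1/(Ld^{1/2})$, $1/(Ld^{1/4})$ and $1/L$.

**Contribution.** First, we give an RGO that works almost up to $\eta_2$ and makes $(1+o(1))N(\eta)$ non-adaptive gradient queries, where
$$N(\eta)=\frac{1+\alpha}{4\pi^2}\log^2\frac{\eta}{\eta_1}.$$
Second, we show that every adaptive algorithm with at most $(1-\epsilon)N(\eta)$ value and gradient queries has total variation error tending to one. The best possible error therefore drops from one to zero at $N(\eta)$ queries. Third, we show that $\eta_2$ is the limit of non-adaptive algorithms. Finally, we extend the three results to composite potentials.

**Table 1.** Cost of one RGO call at fixed total variation accuracy, given a stationary point.

| Step size | Source | Number of queries |
|---|---|---|
| $\eta\le c\eta_1$ | Fan et al. (2023) | $O(1)$ in expectation |
| $\eta\asymp\eta_3$, $\alpha=1$, $f$ convex | OpenAI (2026) | at most $d^{o(1)}$ |
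| $\eta=\eta_3$, $\alpha=1$ | Zhou and Suzuki (2026) | at least $\exp(c\log^{1/3}d)$ |
| $\eta_1\ll\eta\le\eta_2/\mathrm{polylog}(d)$ | Theorem 1 | at most $(1+o(1))N(\eta)$, in one round |
| $\eta_1\ll\eta\le\eta_3$ | Theorem 2 | at least $(1-o(1))N(\eta)$ |
| $\eta_2\ll\eta\le\eta_3$ | Theorem 3 | at least $\exp(cd^{\alpha/(1+\alpha)})$, if in one round |

**Related works.** Gopi et al. (2022) gave a constant-cost RGO for Lipschitz potentials, and Vence-Nogueira (2026) found the optimal number of value queries in that case. Chen et al. (2026a) reached the step size $\eta_1$ with gradients alone. For smooth potentials, Gaussian smoothing and high-order integration led to dimension dependence $d^{1/5}$ (Chen et al., 2026b,c) and then $d^{o(1)}$ (OpenAI, 2026; Guo et al., 2026). We share with these works, and with Das et al. (2023), the idea of hiding the noise of a gradient estimate inside the Gaussian noise of the sampler. Chewi et al. (2024) proved a logarithmic lower bound with Gaussian targets.

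Our query points come from approximating $1/k$ by exponential sums (Braess and Hackbusch, 2005), with the tapered clustering of Trefethen et al. (2021). Sharp scalar rates for inverse powers appear in *Sharp Gaussian approximation on the line* (2026). Liu (2026) and Becker et al. (2026) use rational approximation to sample Gaussian targets from smoothed scores. To our knowledge, the query complexity of the RGO at step sizes $\eta_1\ll\eta\le\eta_2$ was not known even up to constant factors.

**Comparison to Zhou and Suzuki (2026).** The mechanism of Theorem 2 is theirs. On the way to their superpolylogarithmic bound, they obtain $\Omega(\log^2d)$ for smooth potentials at $\eta\asymp\eta_3$. They mix Gaussian fields of different degrees, test the energy of each field, reduce to exponential sums, and apply a Cauchy-matrix rank argument. We fit the amplitudes to the modulus of continuity and use a weighted rank argument with nonuniform nodes. This gives the dependence on $\eta$ and $\alpha$ and the leading constant. Our main new result is Theorem 1, which shows that below $\eta_2$ this scalar obstruction accounts for the entire leading-order cost.

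**Organization.** §2 fixes the model. §3 presents the algorithm, §4 the lower bounds, and §5 the extension to composite potentials. §6 lists open problems. Full proofs are in Appendices A–C.

## 2 Background: the restricted Gaussian oracle

The proximal sampler alternates between $y\sim\mathcal N(x,\eta I)$ and $x\sim\pi^{X|Y}(\cdot\mid y)$. Under a log-Sobolev inequality with constant $C_{\rm LSI}$, each exact iteration divides the KL divergence to $\nu$ by at least $(1+C_{\rm LSI}\eta)^2$ (Chen et al., 2022).

### 2.1 Query model

As in §3 of Fan et al. (2023), an RGO implementation receives $y$, $\eta$ and a stationary point $x_y$, which solves $x_y+\eta f'(x_y)=y$. A query at $x$ returns $f(x)$ and $f'(x)$ exactly. Randomness and computation are free. An algorithm is *one-round* if its query points do not depend on the answers.

Let $Q_\zeta(\eta)$ be the least $n$ such that some algorithm, making at most $n$ queries, has total variation error at most $\zeta$ for every $y$ and every $f$ satisfying (1). By rescaling, $Q_\zeta$ depends on $(L,\eta)$ only through $L\eta^{(1+\alpha)/2}$. It is therefore nondecreasing in $\eta$.

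We use $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$. The symbols $c,C,D_0$ denote positive universal constants, and $c,C$ may change from line to line.

### 2.2 Fluctuations at each scale

Define
$$\Gamma(t)=Lt^{\frac{1+\alpha}2}d^{\frac\alpha2}=\Big(\frac t{\eta_1}\Big)^{\frac{1+\alpha}2},\qquad G=\Gamma(\eta),\qquad \theta=\Big(\frac{\eta}{\eta_2}\Big)^{\frac{(1+\alpha)^2}2}.$$
The function $\Gamma(t)$ is the fluctuation scale at variance $t$ in the concentration inequality of Fan et al. (2023). In units where $\eta=1$, the potential displaces a Gaussian sample by up to about $G$, and $\theta$ bounds the change of the gradient over that distance. Put
$$N(\eta,\zeta)=\frac1{\pi^2}\int_0^\eta\log_+\!\Big(\frac{\Gamma(t)}{\zeta}\Big)\frac{dt}t,\qquad N(\eta)=N(\eta,1). \tag{2}$$
For $G\ge\zeta$, the integral gives $N(\eta,\zeta)=\log^2(G/\zeta)/((1+\alpha)\pi^2)$. This agrees with the formula for $N(\eta)$ in §1.

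## 3 An optimal RGO for semi-smooth potentials

The algorithm takes one noisy gradient step from $y$, with the gradient averaged over points that branch off a Brownian path. It has no rejection step and uses no function values.

> **Algorithm 1: Quadrature implementation of the RGO**
>
> **Input:** $y$, $\eta$, $x_y$, nodes $t_1,\dots,t_n\in[0,1)$, and weights $p_j\ge0$ with $\sum_jp_j=1$.
>
> 1. Set $\bar x=y-\eta f'(x_y)$.
> 2. Sample a standard Brownian motion $B$ in $\mathbb R^d$ at times $t_1,\dots,t_n,1$. Independently sample i.i.d. $\xi_1,\dots,\xi_n\sim\mathcal N(0,I)$.
> 3. Set $Y_j=B_{t_j}+\sqrt{1-t_j}\,\xi_j$.
> 4. **Return** $\displaystyle y+\sqrt\eta\,B_1-\eta\sum_{j=1}^np_j\,f'(\bar x+\sqrt\eta\,Y_j)$.

**Theorem 1 (RGO complexity in total variation).** *Assume $G\ge1$, $\theta\le1/4$, $\zeta\in(0,1)$ and $D:=\log(G/\zeta)\ge D_0$. There are explicit nodes and weights, independent of $f$ and $y$, with*
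$$n\le N(\eta,\zeta)+CD\log D,$$
*such that for every $f$ satisfying (1), the output law $\hat\pi^{X|Y}$ of Algorithm 1 satisfies*
$$\|\hat\pi^{X|Y}-\pi^{X|Y}\|_{\rm TV}\le\zeta+D^{30}\theta .$$
*The same bound holds if $x_y$ only satisfies $\|x_y+\eta f'(x_y)-y\|\le\sqrt{\eta d}$.*

A formal calculation explains (2). To first order in $f$, Algorithm 1 reproduces the degree-$k$ Hermite component of the potential multiplied by $k\sum_jp_jt_j^{k-1}$. The correct multiplier is $k\int_0^1t^{k-1}dt=1$. Components of degree about $k$ have size at most about $\Gamma(\eta/k)$, so they need relative accuracy $\zeta/\Gamma(\eta/k)$. Relative accuracy $e^{-\Lambda}$ costs $\Lambda/\pi^2$ nodes per unit of $\log k$. This calculation is not a proof, because for large $G$ the target can be nearly singular with respect to the Gaussian.

**Sketch of proof for Theorem 1.** The exact RGO is the endpoint of a Brownian motion with drift (Föllmer, 1985; Chen et al., 2022). We replace Lebesgue measure in the drift integral by the quadrature rule, one time scale after another, and use the exact RGO for the time that remains. This smooths every bounded test function at the current scale. A Gaussian Poincaré inequality then lets us replace the displacement by its conditional mean given the Brownian increment. That conditional mean is diagonal in the Hermite basis, where the quadrature estimate applies. The proof is in §C.1.

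## 4 Matching lower bounds for semi-smooth potentials

### 4.1 Adaptive algorithms

**Theorem 2 (Adaptive lower bound).** *Assume $\eta\le\eta_3$ and $D:=\log G\ge D_0$. Every randomized adaptive algorithm making at most $N(\eta)-CD\log D$ queries has total variation error at least $1-C/D$ for some $f\in C_c^\infty$ that satisfies (1) and vanishes near $y=x_y$.*

*Moreover, an algorithm with error at most $\zeta$ on all such $f$ makes, on one of them, at least $(1-\zeta-C/D)(N(\eta)-CD\log D)$ queries in expectation.*

**Sketch of proof for Theorem 2.** Take $f=\sum_ka_kF_k$ on the typical Gaussian shell, where the $F_k$ are independent Gaussian fields with correlation lengths $\sqrt{\eta d/k}$. A target sample has $F_k\approx-a_k$ for every $k$. An output based on $n$ queries has $F_k\approx-a_k\,kE(k)$, where $E$ is a sum of $n$ exponentials. These profiles cannot agree unless $n$ is nearly $N(\eta)$. The proof is in §C.2.

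**Corollary 1 (Exact trade-off).** *Fix $\alpha\in(0,1]$ and $\zeta\in(0,1)$, and let $d\to\infty$.*

1. *If $\ell:=\log(\eta/\eta_1)\to\infty$ and $\eta\le\eta_2/(\log d)^{61}$, then*
$$Q_\zeta(\eta)=\frac{1+\alpha}{4\pi^2}\,\ell^2+O_\zeta(\ell\log\ell).$$
2. *If $n\to\infty$ and $n\le(1-\epsilon)\frac{\alpha^2}{4\pi^2(1+\alpha)^3}\log^2d$ for a fixed $\epsilon>0$, then*
$$\sup\{\eta:Q_\zeta(\eta)\le n\}=\eta_1\exp\Big((2\pi+o(1))\sqrt{n/(1+\alpha)}\Big).$$
3. *An implementation with error at most $\zeta$ and $O(1)$ expected queries must have $\eta=O(\eta_1)$.*

*Proof.* In part 1 we have $\theta\le(\log d)^{-61/2}$ and $D=O_\zeta(\log d)$, so $D^{30}\theta\to0$. Apply Theorem 1 with $\zeta/2$, together with Theorem 2. Part 2 follows by monotonicity and inversion, since $\eta_2/\eta_1=d^{\alpha/(1+\alpha)^2}$. Part 3 follows from the second statement of Theorem 2, after decreasing $L$ if $\eta>\eta_3$. ∎

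Fan et al. (2023) ask whether another RGO has better dimension dependence than theirs. Part 3 shows that none with constant cost does. For smooth potentials, part 1 says that the step size $d^{-1/2+\gamma}/L$, with $0<\gamma<1/4$, costs $(1+o(1))\frac{\gamma^2}{2\pi^2}\log^2d$ queries.

**Remark 1.** For $\alpha=1$, Corollary 1 also holds within the class of convex potentials. Add $\frac L4\|x-y\|^2$ to a hard instance with constant $L/2$. The sum is convex and $L$-smooth, and for $\eta\le1/L$ the effective step size changes by a factor of at most $3/2$.

**Remark 2.** If a query returns all derivatives up to order $p$, Theorem 2 holds with its query counts divided by $p$ (see §C.2). So derivatives of bounded order do not change part 3.

### 4.2 One-round algorithms

The condition that $\theta$ be small cannot be removed from Theorem 1.

**Theorem 3 (Limit of one round).** *Assume $\eta\le\eta_3$ and $\theta\ge C$. Every randomized one-round algorithm making at most $\exp(cG^2)$ queries has total variation error at least $1-C/\theta^2$ for some $f\in C_c^\infty$ that satisfies (1) and vanishes near $y=x_y$.*

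For $\eta\ge\eta_2$ we have $G^2\ge d^{\alpha/(1+\alpha)}$. The one-round cost thus jumps from $O(\log^2d)$ to $\exp(d^{\Omega(1)})$ within a polylogarithmic factor of $\eta_2$. The proof, in §C.3, is a two-link version of the hidden-direction chains used for parallel lower bounds; see Dogariu (2026) for such chains in sampling.

## 5 The RGO for composite potentials

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing and not identically zero. Let $f$ be locally Lipschitz, and let $f'$ be a Borel map that equals $\nabla f$ almost everywhere and satisfies
$$\|f'(u)-f'(v)\|\le\omega(\|u-v\|). \tag{3}$$
The composite potentials of Fan et al. (2023) satisfy (3) with $\omega(r)=\sum_jL_jr^{\alpha_j}$ and $\alpha_j\in[0,1]$. Define
$$\Gamma(t)=\sqrt t\,\omega(\sqrt{td}),\qquad G=\Gamma(\eta),\qquad\theta=\sqrt\eta\,\omega(\sqrt\eta\,G),$$
and define $N$ by (2). For $\omega(r)=Lr^\alpha$ these are the quantities of §2.2.

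**Theorem 4 (General modulus).** *Theorems 1, 2 and 3 hold with (1) replaced by (3), and with the condition $\eta\le\eta_3$ replaced by $\sqrt\eta\,\omega(\sqrt\eta)\le1$. The constants do not depend on $\omega$. In particular, if $G\to\infty$ and $\theta\log^{30}G\to0$, the optimal number of queries for the class (3) at any fixed accuracy is*
$$\frac{1+o(1)}{\pi^2}\int_0^\eta\log_+\!\big(\sqrt t\,\omega(\sqrt{td})\big)\,\frac{dt}t.$$

The appendices prove the theorems in this generality.

## 6 Concluding remark

Between $\eta_1$ and $\eta_2$, the cost of the RGO equals, to leading order, the number of nodes in a scalar quadrature problem, and adaptivity does not reduce it. The results are asymptotic, and the lower-order constants have not been optimized. Three questions remain open.

1. Theorem 1 has the error floor $D^{30}\theta$, so it does not by itself give a faster high-accuracy proximal sampler. Can a rejection step remove this floor at lower-order cost?
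2. What is the adaptive cost between $\eta_2$ and $\eta_3$? For $\alpha=1$, the formula $N(\eta)$ cannot persist up to $\eta_3$, by Zhou and Suzuki (2026).
3. For $\alpha<1$ our hard potentials are nonconvex. Does convexity lower the constant?

## Appendix A. Proof of technical lemmas

### A.1 Normalization

Put $g(z)=f(\bar x+\sqrt\eta z)-\sqrt\eta\langle f'(x_y),z\rangle$. In the coordinate $z=(x-\bar x)/\sqrt\eta$, the target is proportional to $e^{-g(z)-\|z\|^2/2}$. Since $\sum_jp_j=1$, the output of Algorithm 1 becomes
$$B_1-\sum_jp_j\,g'(Y_j).$$
The map $g'$ has modulus $r\mapsto\sqrt\eta\,\omega(\sqrt\eta r)$. The assumption $\|\bar x-x_y\|\le\sqrt{\eta d}$ gives $\|g'(0)\|\le G$. The quantities $G$, $\theta$ and $N$ are unchanged.

From now on we take $\eta=1$, so that $G=\omega(\sqrt d)$ and $\theta=\omega(G)$. We write $\gamma=\mathcal N(0,I)$ and $P_s\varphi(x)=\mathbb E\varphi(x+\sqrt s\,\xi)$ with $\xi\sim\gamma$.

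By concavity, $\omega$ is subadditive and $\omega(\lambda r)\le\max(1,\lambda)\,\omega(r)$. Hence, for $\lambda\ge1$,
$$\min(1,r/r_0)\,\omega(r_0)\le\omega(r),\qquad\sqrt\lambda\,\Gamma(t)\le\Gamma(\lambda t)\le\lambda\Gamma(t),\qquad\big\|\omega(\sqrt s\|\xi\|)\big\|_{L^2}\le2\omega(\sqrt{sd}). \tag{4}$$
We use these facts, and Jensen's inequality for $\omega$, without further comment.

### A.2 The RGO at smaller scales

For $0<s\le1$, let $\pi_{s,x}(dz)\propto\exp(-g(z)-\|z-x\|^2/(2s))\,dz$.

**Lemma 1.** *Assume $\omega(1)\le1/4$.*

*(a) For $v\in\mathbb R^d$, let $q=\mathcal N(x-sv,sI)$ and $J=(\mathbb E_q\|g'-v\|^2)^{1/2}$. Then $\|q-\pi_{s,x}\|_{\rm TV}\le C\sqrt s\,J$ and $W_2(q,\pi_{s,x})\le CsJ$.*

*(b) For measurable $\varphi:\mathbb R^d\to[0,1]$, the function $h(x)=\int\varphi\,d\pi_{s,x}$ is smooth, with $\|\nabla h\|\le Cs^{-1/2}$ and $\|\nabla^2h\|_{\rm HS}\le Cs^{-1}$.*

*Proof.* Let $r=\|x-z\|$. Integrating along the segment, after mollification if necessary, gives
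$$|g(x)-g(z)-\langle g'(z),x-z\rangle|\le r\omega(r)\le(1+r^2)/4.$$
Define $\tilde g(x)=\sup_z\{g(z)+\langle g'(z),x-z\rangle-\|x-z\|^2/4\}$. Then $g\le\tilde g\le g+1/4$. Also, $\tilde g+\|\cdot\|^2/4$ is a supremum of affine functions, hence convex.

Thus $\pi_{s,x}$ is a bounded perturbation of a $\frac1{2s}$-strongly log-concave measure. By the Bakry–Émery, Holley–Stroock and Otto–Villani theorems (see Bakry et al., 2014),
$$\mathrm{KL}(q\|\pi_{s,x})\le Cs\,\mathbb E_q\Big\|\nabla\log\frac{dq}{d\pi_{s,x}}\Big\|^2,\qquad W_2^2(q,\pi_{s,x})\le Cs\,\mathrm{KL}(q\|\pi_{s,x}),$$
and $\mathrm{Var}_{\pi_{s,x}}(u)\le Cs\,\mathbb E_{\pi_{s,x}}\|\nabla u\|^2$. Since $\nabla\log(dq/d\pi_{s,x})=g'-v$, part (a) follows with Pinsker's inequality.

For (b), let $Z\sim\pi_{s,x}$ and $\bar Z=Z-\mathbb EZ$. For a unit vector $e$ and a symmetric matrix $A$, differentiation under the integral gives
$$\langle\nabla h,e\rangle=s^{-1}\mathrm{Cov}(\varphi(Z),\langle e,\bar Z\rangle),\qquad\langle\nabla^2h,A\rangle=s^{-2}\mathrm{Cov}(\varphi(Z),\bar Z^\top A\bar Z).$$
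The Poincaré inequality gives $\mathrm{Cov}(Z)\preceq CsI$. Applied again, it gives $\mathrm{Var}(\bar Z^\top A\bar Z)\le Cs\,\mathbb E\|A\bar Z\|^2\le Cs^2\|A\|_{\rm HS}^2$. Cauchy–Schwarz finishes the proof. ∎

### A.3 Replacing a displacement by its mean

**Lemma 2.** *Let $V=V_0+V_1$ be an $\mathbb R^d$-valued function of countably many independent standard Gaussians. Assume $\|V_0\|\le\delta$, and that $V_1$ is $\ell$-Lipschitz for the $\ell^2$ norm. If $h\in C^2$ has $\|\nabla h\|\le H_1$ and $\|\nabla^2h\|_{\rm HS}\le H_2$, then for every $a\in\mathbb R^d$,*
$$|\mathbb Eh(a-V)-h(a-\mathbb EV)|\le2H_1\delta+H_2\,\ell\,(\mathbb E\|V_1\|^2)^{1/2}.$$

*Proof.* Replacing $V_0$ by its mean costs at most $2H_1\delta$. Put $a'=a-\mathbb EV$, $\tilde V=V_1-\mathbb EV_1$ and $\Psi_r=\nabla h(a'-r\tilde V)$ for $r\in[0,1]$. Since $\tilde V$ is centered,
$$\frac d{dr}\mathbb Eh(a'-r\tilde V)=-\mathbb E\langle\Psi_r-\mathbb E\Psi_r,\tilde V\rangle.$$
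The Gaussian Poincaré inequality, summed over the coordinates of $\Psi_r$, gives
$$\mathbb E\|\Psi_r-\mathbb E\Psi_r\|^2\le\mathbb E\|\nabla^2h(a'-r\tilde V)\,\nabla V_1\|_{\rm HS}^2\le H_2^2\ell^2.$$
Apply Cauchy–Schwarz and integrate over $r$. ∎

## Appendix B. Quadrature and exponential sums

### B.1 The quadrature rule

Take $G$, $\zeta$ and $D$ as in Theorem 1. Let $u_*$ solve $\Gamma(e^{-u_*})=\zeta$. By (4), $0<u_*\le2D$. Set
$$K=D^3,\quad W=\log K,\quad R=D^5,\quad b_0=-\lceil2W\rceil,\quad b_1=\lceil u_*+40\log D\rceil.$$
For integers $b_0\le b\le b_1$, define
$$s_b=\min(1,e^{-b}),\qquad t_b^-=(1-Rs_b)_+,\qquad t_b^+=1-s_b/R,\qquad I_b=[t_b^-,t_b^+].$$
There are at most $3D$ indices. Moreover, $s_b\ge e^{-3D}$ and $\Gamma(s_{b_1})\le D^{-20}\zeta$.

**Lemma 3.** *Lebesgue measure on $[0,1)$ is a sum $\sum_{b=b_0}^{b_1}\lambda_b$ of positive measures for which the following holds. There are finitely supported positive measures $\mu_b$, each with the same mass as $\lambda_b$, such that:*

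*(i) $\mu=\sum_b\mu_b$ has at most $N(1,\zeta)+CD\log D$ atoms.*

*(ii) Every $\mu_b$ is carried by $I_b$. So is $\lambda_b$ for $b<b_1$, while $\lambda_{b_1}$ is carried by $[t_{b_1}^-,1)$.*

*(iii) $\mu([t,1))\le K^2(1-t)$ for all $t\in[0,1)$.*

*(iv) For $b<b_1$ and every integer $m\ge0$,*
$$\Big|\int\Big(\frac{t-t_b^-}{t_b^+-t_b^-}\Big)^md(\mu_b-\lambda_b)(t)\Big|\le\varepsilon_b:=\frac{\zeta\,s_b}{D^7\,\Gamma(s_b)}.$$

*Proof.* **Nodes.** Let $\Lambda(u)=\log_+(\Gamma(\min(1,e^{-u}))/\zeta)$. This function is $1$-Lipschitz, takes values in $[0,D]$, and has $\int_0^\infty\Lambda=\pi^2N(1,\zeta)$. With $\phi$ the standard normal density on $\mathbb R$, put
$$\rho=\frac{\Lambda*\phi+14\log D}{\pi^2},\qquad q(z)=\int_0^z\rho,\qquad\tau(z)=\exp(-e^{-z}).$$
These functions are entire. On $\mathbb R$ we have $|\pi^2\rho-\Lambda-14\log D|\le1$. The derivative $\rho'=\pi^{-2}\Lambda'*\phi$ is bounded by a universal constant on the strip $|\mathrm{Im}\,z|\le\pi/2$. In that strip, therefore,
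$$q(u+iy)=q(u)+iy\rho(u)+O(y^2). \tag{5}$$
For $j\in\mathbb Z$, let $u_j\in\mathbb R$ solve $q(u_j)=j$.

**Windows.** Let $\psi(z)$ be proportional to $\int_{-1/2}^{1/2}e^{-\cosh(z-v)}dv$, normalized so that $\sum_{b\in\mathbb Z}\psi(u-b)=1$ on $\mathbb R$. Then
$$|\psi(u+iy)|\le C\exp(-c\,e^{|u|}\cos y)\qquad\text{for }|y|\le\pi/2. \tag{6}$$
Restrict $\psi(\cdot-b)$ to $[b-W,b+W]$, and divide by the sum of these restrictions over $b\in\mathbb Z$. This gives a partition of unity $(\psi_b)$ with $|\psi_b-\psi(\cdot-b)|\le Ce^{-cK}$ on $\mathbb R$.

For $b_0<b<b_1$, let $\lambda_b$ be the image of $\psi_b(u)\tau'(u)\,du$ under $\tau$. Let $\mu_b$ be the measure
$$\tilde\mu_b=\sum_j\psi_b(u_j)\frac{\tau'(u_j)}{\rho(u_j)}\,\delta_{\tau(u_j)},$$
rescaled to have the mass of $\lambda_b$. Define $\lambda_{b_0}$ and $\lambda_{b_1}$ in the same way from $\sum_{b\le b_0}\psi_b$ and $\sum_{b\ge b_1}\psi_b$. Let $\mu_{b_0}$ and $\mu_{b_1}$ be single atoms with the corresponding masses, placed at $0$ and at $\tau(b_1)$.

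**Properties (i)–(iii).** The number of atoms is at most $3+\int_{b_0-W}^{b_1+W}\rho$, which gives (i). If $|u-b|\le W$, then $s_b/(2K)\le1-\tau(u)\le Ks_b$. Together with $t_{b_0}^-=0$, this gives (ii).

Suppose that $\mu_b$ charges $[t,1)$ for some $t>0$. Then $b>b_0$ and $\tau(b+W)\ge t$. The measure $\lambda_b$ is carried by $[\tau(b-W),1)$, and $\tau(b-W)=\tau(b+W)^{K^2}\ge t^{K^2}$. Hence $\mu([t,1))\le1-t^{K^2}\le K^2(1-t)$, which is (iii).

**Property (iv).** Since $\varepsilon_b\ge D^{-7}e^{-4D}$, errors of size $D^Ce^{-cD^2}$ are negligible. The case $b=b_0$ follows, because $\lambda_{b_0}$ has mass at most $e^{-K}$.

Let $b_0<b<b_1$. Consider $z$ with $|\mathrm{Re}\,z-b|\le W$ and $|\mathrm{Im}\,z|\le y_0:=\pi/2-1/D$. Then $\sigma=e^{-z}$ has $\mathrm{Re}\,\sigma\ge|\sigma|/(2D)$ and $|\sigma|\ge s_b/K$. We claim that
$$|\tau'(z)|\le Ks_b,\qquad|\tau(z)-t_b^-|\le t_b^+-t_b^-. \tag{7}$$
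The first bound follows from $|\tau'(z)|=|\sigma|e^{-\mathrm{Re}\,\sigma}\le\min(|\sigma|,2D)$. If $t_b^-=0$, the second follows from $|\tau(z)|\le e^{-s_b/(2DK)}\le1-s_b/R$.

If $t_b^->0$, put $s=Rs_b<1$ and $w=1-e^{-\sigma}$, so that $\tau(z)-t_b^-=s-w$. Here $|\sigma|\le s/D^2$. This gives $\mathrm{Re}\,w\ge|\sigma|/(4D)$ and $|w|\le2|\sigma|$, and so
$$|s-w|^2\le s^2-\frac{s|\sigma|}{2D}+4|\sigma|^2\le s^2-\frac{s|\sigma|}{4D}\le s^2-\frac{2s\,s_b}R\le\Big(s-\frac{s_b}R\Big)^2.$$
This proves (7).

Now set
$$F(z)=\psi(z-b)\Big(\frac{\tau(z)-t_b^-}{t_b^+-t_b^-}\Big)^m\tau'(z).$$
By (6) and (7), $|F|\le CKs_b$ in the region above, uniformly in $m$. Choose $u^\pm\in[b-W,b+W]$ within distance $1$ of $b\pm W$, with $q(u^\pm)\in\mathbb Z+\frac12$.

Since $\rho\ge\log D$ on $\mathbb R$, (5) shows that $q$ is real in the strip only on the real axis. The residue theorem therefore gives
$$\sum_{u^-<u_j<u^+}\frac{F(u_j)}{\rho(u_j)}-\int_{u^-}^{u^+}F=\int_{\mathcal C_+}\frac{F(z)\,dz}{e^{-2\pi iq(z)}-1}+\int_{\mathcal C_-}\frac{F(z)\,dz}{e^{2\pi iq(z)}-1}.$$
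Here $\mathcal C_\pm$ run from $u^-$ to $u^+$ along the upper and lower halves of the boundary of $[u^-,u^+]\times[-y_0,y_0]$.

On the vertical sides, the denominators have modulus at least $1$. Indeed, for $|y|\le c$, (5) keeps $\mathrm{Re}\,q$ within $1/4$ of a half-integer, and for $|y|\ge c$ the exponential has modulus at least $2$. By (6), these sides contribute at most $D^Ce^{-cD^2}$.

On the horizontal sides, (5) and $\rho\le D$ give
$$2\pi|\mathrm{Im}\,q|\ge\pi^2\rho(u)-C\ge\Lambda(b)-W+14\log D-C.$$
These sides contribute at most $CWK^2D^{-14}s_be^{-\Lambda(b)}\le\varepsilon_b/4$.

Replacing $\psi(\cdot-b)$ by $\psi_b$, and restoring the two ends of the window, costs at most $D^Ce^{-cK}$. So $\tilde\mu_b$ satisfies (iv) with $\varepsilon_b/2$. The case $m=0$ shows that the rescaling changes its mass by at most $\varepsilon_b/2$. The integrand lies in $[0,1]$ on $I_b$, so $\mu_b$ satisfies (iv). ∎

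### B.2 A matching obstruction

**Lemma 4.** *Let $D=\log G\ge D_0$. There are an integer $M$ with $N(1)-CD\log D\le M\le D^2$ and distinct points $z_1,\dots,z_M\in[D^2,e^{2D}]$ with the following property. Put $\mathcal K=\{z_i+z_j:1\le i,j\le M\}$. If $E:\mathcal K\to\mathbb R$ makes the matrix $(E(z_i+z_j))_{i,j}$ singular, then*
$$\max_{k\in\mathcal K}\ \Gamma(1/k)\,|1-kE(k)|\ge D^{10}.$$

*Proof.* In this proof let $\Lambda(u)=\log\Gamma(e^{-u})$ and $\rho=\pi^{-2}(\Lambda-15\log D)_+$. By (4), $\Lambda$ decreases from $\Lambda(0)=D$ with slopes in $[-1,-1/2]$.

Put $u_1=2\log D$ and $M=\lceil\int_{u_1}^\infty\rho\rceil$. Choose $u_1<\dots<u_M$ with $\int_{u_i}^{u_{i+1}}\rho=1$, and set $z_i=e^{u_i}$. The stated bounds on $M$ and $z_i$ hold, and $\rho(u_i)>0$ for every $i$. Define
$$A_{ij}=\frac{2\sqrt{z_iz_j}}{z_i+z_j},\qquad\beta_i=\prod_{l\ne i}\frac{z_i-z_l}{z_i+z_l}.$$
The inversion formula for Cauchy matrices gives $(A^{-1})_{ij}=A_{ij}/(\beta_i\beta_j)$.

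The function $\varkappa(u)=\log\coth(|u|/2)$ decreases in $|u|$, has integral $\pi^2/2$ over $\mathbb R$, and has a finite first absolute moment. Compare each term below with the integral over the adjacent interval on the side of $u_i$. This gives
$$-\log|\beta_i|=\sum_{l\ne i}\varkappa(u_l-u_i)\le\int\varkappa(u-u_i)\rho(u)\,du\le\frac{\pi^2}2\rho(u_i)+C.$$
Hence $|\beta_i|^{-1}\le CD^{-15/2}e^{\Lambda(u_i)/2}$.

Write $e(k)=1-kE(k)$ and $H_{ij}=2\sqrt{z_iz_j}\,E(z_i+z_j)$. Since $H$ is singular, $A^{-1}(A-H)$ has eigenvalue $1$. This matrix is similar to $A\Delta$, where
$$\Delta_{ij}=\frac{A_{ij}\,e(z_i+z_j)}{\beta_i\beta_j}.$$
Suppose the conclusion fails. For $u_i\ge u_j$ we then have
$$|e(z_i+z_j)|\le2D^{10}e^{-\Lambda(u_i)},\qquad A_{ij}\le2e^{-(u_i-u_j)/2},\qquad\Lambda(u_j)\le\Lambda(u_i)+u_i-u_j.$$
These bounds give $|\Delta_{ij}|\le CD^{-5}$. Since $0<A_{ij}\le1$, we get $\|A\Delta\|\le CM^2D^{-5}\le C/D<1$, a contradiction. ∎

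## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

Use the probability measure $\mu=\sum_jp_j\delta_{t_j}$ of Lemma 3. Since $G\ge1$, we have $\omega(1)\le\theta\le1/4$, so Lemma 1 applies.

Fix a measurable $\varphi:\mathbb R^d\to[0,1]$. For $t\in[0,1)$, put
$$h_t(x)=\int\varphi\,d\pi_{1-t,x},\qquad A_t(x)=\int g'\,d\pi_{1-t,x}.$$
The target expectation of $\varphi$ is $h_0(0)$. We have $h_t=P_{1-t}(\varphi e^{-g})/P_{1-t}(e^{-g})$ and $A_t=-\nabla\log P_{1-t}(e^{-g})$. The heat equation therefore gives
$$\partial_th_t+\tfrac12\Delta h_t=\langle A_t,\nabla h_t\rangle. \tag{8}$$

**Hybrid processes.** Let $M_t=P_{1-t}g'(B_t)$. For a positive measure $\nu=\sum_ja_j\delta_{t_j}+a(t)\,dt$, define
$$U[\nu]=\sum_ja_j\,g'(Y_j)+\int a(t)M_t\,dt.$$
Each $Y_j$ is standard Gaussian, and $\mathbb E_\gamma\|g'\|\le2G$. So $\mathbb E\|U[\nu]\|\le2G$ whenever $\nu$ has mass at most one.

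For $b_0-1\le b\le b_1$, set
$$\nu_b=\sum_{b'\le b}\mu_{b'}+\sum_{b'>b}\lambda_{b'},\qquad S_t^b=B_t-U\big[\nu_b|_{[0,t]}\big].$$
Put $T_b=t_b^+$ and $T_{b_0-1}=0$. These times are nondecreasing. Each $\nu_b$ is a probability measure, and for $b<b_1$ it equals Lebesgue measure on $(T_b,1)$. The output of the algorithm is $S_1^{b_1}$.

We pass from $h_0(0)$ to $\mathbb E\varphi(S_1^{b_1})$ by alternately advancing the time and changing the measure.

**Step 1: advancing the time.** Fix $b_0\le b\le b_1$ and write $S_t=S_t^{b-1}$. On $(T_{b-1},T_b]$ we have $dS_t=dB_t-M_t\,dt$. Itô's formula and (8) give
$$\mathbb Eh_{T_b}(S_{T_b})-\mathbb Eh_{T_{b-1}}(S_{T_{b-1}})=\int_{T_{b-1}}^{T_b}\mathbb E\langle\nabla h_t(S_t),A_t(S_t)-M_t\rangle\,dt.$$
The Wasserstein bound of Lemma 1(a), with $v=0$, shows that
$$\|A_t(x)-P_{1-t}g'(x)\|\le\omega(C\|g'(x)\|+CG).$$
Also $\|P_{1-t}g'(S_t)-M_t\|\le\omega(\|S_t-B_t\|)$. We have $\mathbb E\|S_t-B_t\|\le2G$ and $\mathbb E\|g'(S_t)\|\le2G+\omega(2G)\le3G$. Hence $\mathbb E\|A_t(S_t)-M_t\|\le C\theta$.

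By Lemma 1(b), all time advances together cost at most $C\theta\int_0^1(1-t)^{-1/2}dt\le C\theta$.

**Step 2: changing the measure.** Fix $b_0\le b<b_1$ and write $I_b=[t^-,T]$. Let $\mathcal A$ be the $\sigma$-field generated by $(B_t)_{t\le t^-}$ and by the $\xi_j$ with $t_j<t^-$. Put $Z=B_T-B_{t^-}$ and $v=g'(B_{t^-})$.

The measures $\nu_{b-1}$ and $\nu_b$ agree outside $I_b$ and give $I_b$ the same mass $\kappa$. By Lemma 3(iii), $\kappa\le2K^2Rs_b$. So there is a common $\mathcal A$-measurable vector $a$ with
$$S_T^i=a+Z-V^i,\qquad V^i=U[\nu_i|_{I_b}]-\kappa v,\qquad i\in\{b-1,b\}.$$
Let $\bar V^i=\mathbb E[V^i\mid\mathcal A,Z]$.

*Removing the noise.* On a maximal $G$-separated subset of $\mathbb R^d$, the map $g'$ is $(\theta/G)$-Lipschitz. Kirszbraun's theorem extends this restriction to a $(\theta/G)$-Lipschitz map $g_1:\mathbb R^d\to\mathbb R^d$, and then $\|g'-g_1\|\le2\theta$ everywhere. Define $V_1^i$ like $V^i$, with $g_1$ in place of $g'$ in $U$ and in $M_t$, and with the same $v$. Then
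$$\|V^i-V_1^i\|\le2\kappa\theta,\qquad\mathbb E\|V_1^i\|^2\le C\kappa^2G^2.$$

Given $(\mathcal A,Z)$, the remaining randomness consists of a Brownian bridge on $I_b$ and the $\xi_j$ with $t_j\in I_b$. The points $B_t$ and $Y_j$ that occur in $V^i$ are affine functions of the underlying standard Gaussians, with linear parts of operator norm at most $2$. So $V_1^i$ is $(2\kappa\theta/G)$-Lipschitz in those Gaussians.

Apply Lemma 2 conditionally, with the bounds of Lemma 1(b) at $s=s_b/R$, and take expectations. We obtain
$$|\mathbb Eh_T(S_T^i)-\mathbb Eh_T(a+Z-\bar V^i)|\le C\theta\Big(\kappa\sqrt{R/s_b}+\kappa^2R/s_b\Big)\le CD^{27}\theta. \tag{9}$$

*Comparing the conditional means.* Condition on $\mathcal A$ and put $w(z)=P_{1-T}g'(B_{t^-}+z)-v$. Then
$$\|w(Z)\|_{L^2}\le2\omega(\sqrt{Rs_bd})\le2\sqrt{R/s_b}\;\Gamma(s_b).$$
Averaging $g'(Y_j)$ over $\xi_j$ gives $M_{t_j}$. For $t\in I_b$ we have $M_t-v=\mathbb E[w(Z)\mid\mathcal A,B_t]$.

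Write $w=\sum_{m\ge0}w_m$ for the Hermite expansion of $w$ under the law of $Z$. The squared correlation between $B_t-B_{t^-}$ and $Z$ is $(t-t^-)/(T-t^-)$. Two applications of Mehler's formula give
$$\mathbb E[M_t-v\mid\mathcal A,Z]=\sum_{m\ge0}\Big(\frac{t-t^-}{T-t^-}\Big)^mw_m(Z).$$
Now $\nu_b-\nu_{b-1}=\mu_b-\lambda_b$. Lemma 3(iv) and orthogonality give $\|\bar V^b-\bar V^{b-1}\|_{L^2}\le\varepsilon_b\|w(Z)\|_{L^2}$. Since $\|\nabla h_T\|\le C\sqrt{R/s_b}$, exchanging the two conditional means costs at most
$$CR\,\varepsilon_b\,\Gamma(s_b)/s_b=CD^{-2}\zeta.$$
Together with (9), this yields
$$|\mathbb Eh_{T_b}(S_{T_b}^b)-\mathbb Eh_{T_b}(S_{T_b}^{b-1})|\le CD^{27}\theta+CD^{-2}\zeta. \tag{10}$$

**Step 3: the last window.** Take $b=b_1$ and define $t^-$, $T$ and $v$ as in Step 2. Put $s=1-T=s_b/R$ and $S=S_T^{b-1}$.

The measures $\nu_{b-1}$ and $\nu_b$ agree on $[0,t^-)$. The measure $\nu_b$ vanishes on $(T,1)$ and gives $I_b$ a mass $\kappa\le K^2Rs_b$. The measure $\nu_{b-1}$ gives $I_b$ the mass $\kappa-s$. For times in $I_b$, each $g'(Y_j)$ and each $M_t$ is within $\omega(\sqrt{Rs_bd})$ of $v$ in $L^1$. Therefore
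$$\mathbb E\|S_T^b-(S-sv)\|\le2\kappa\,\omega(\sqrt{Rs_bd}).$$
We have $\mathbb E\varphi(S_1^b)=\mathbb EP_s\varphi(S_T^b)$, and $P_s\varphi$ is $s^{-1/2}$-Lipschitz. It follows that
$$|\mathbb E\varphi(S_1^b)-\mathbb EP_s\varphi(S-sv)|\le2K^2R^2\,\Gamma(s_b)\le2D^{-4}\zeta.$$
By the total variation bound of Lemma 1(a),
$$|P_s\varphi(S-sv)-h_T(S)|\le C\sqrt s\,\big[\omega(\|S-sv-B_T\|)+\omega(\|B_T-B_{t^-}\|)+\omega(\sqrt{sd})\big].$$
Since $\mathbb E\|S-sv-B_T\|\le4G$, the right side has expectation at most $C\theta+C\Gamma(s_b)\le C\theta+CD^{-20}\zeta$.

**Conclusion.** Add Step 1, at most $3D$ instances of (10), and Step 3. For $D_0$ large enough,
$$|\mathbb E\varphi(S_1^{b_1})-h_0(0)|\le CD^{28}\theta+C\zeta/D\le D^{30}\theta+\zeta.$$
Taking the supremum over $\varphi$ proves the error bound. Lemma 3(i) bounds the number of queries. ∎

### C.2 Proof of Theorem 2

Take $y=0$. Since $\omega(1)\le1$, we have $e^D=G\le\sqrt d$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,3]$. Let $\Sigma=\{\sqrt d/2\le\|x\|\le2\sqrt d\}$, so that $\gamma(\Sigma^c)\le2e^{-cd}$.

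Take $M$ and $\mathcal K$ from Lemma 4. Then $|\mathcal K|\le D^4$ and $\mathcal K\subset[2D^2,2e^{2D}]$. For $k\in\mathcal K$, let $F_k$ be independent smooth centered Gaussian fields with covariance $\exp(-k\|x-x'\|^2/(2d))$. Define
$$a_k=D^{-6}\,\Gamma(1/k),\qquad F=\sum_ka_kF_k,\qquad f(x)=\chi(\|x\|/\sqrt d)\,F(x),$$
and the test set
$$\mathcal T=\Big\{x:\sum_k(F_k(x)+a_k)^2\le D^6\Big\}.$$

**Step 1: the potential satisfies (3).** Put $r_k=\sqrt{d/k}$ and
$$Z_k=\max_{l=0,1,2}\ \sup_{\|x\|\le3\sqrt d}r_k^{\,l}\,\|\nabla^lF_k(x)\|_{\rm op}.$$
The field $u\mapsto F_k(r_ku)$ has covariance $e^{-\|u-u'\|^2/2}$, and the relevant ball has radius $3\sqrt k\le5e^D$. Its mixed derivatives of order at most three along unit vectors have universally bounded variance.

For $l\le2$, consider its $l$-th directional derivative as a process indexed by a point and a unit direction. This process has bounded variance, and its covering numbers in the canonical metric are at most $(Ce^D/\epsilon)^{2d}$. Dudley's entropy bound gives $\mathbb EZ_k\le C\sqrt{dD}$.

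Since $r_k\le\sqrt d$, the product of $F_k$ with the cutoff has gradient at most $CZ_k/r_k$ and Hessian at most $CZ_k/r_k^2$. Also $a_k/r_k=D^{-6}\omega(r_k)/\sqrt d$. For $r=\|x-x'\|$ we obtain
$$\|\nabla f(x)-\nabla f(x')\|\le C\sum_k\frac{a_kZ_k}{r_k}\min(1,r/r_k)\le\omega(r)\cdot\frac{C}{D^6\sqrt d}\sum_kZ_k.$$
The last factor has mean at most $CD^{-3/2}$. So $f$ satisfies (3) with probability at least $1-C/D$.

**Step 2: the target passes the test.** Let $v=\sum_ka_k^2\le D^{-8}G^2$ and $\mathcal Z=\int_\Sigma e^{-F-v/2}d\gamma$. Then $\mathbb E\mathcal Z=\gamma(\Sigma)$.

Two independent standard Gaussian points satisfy $\|x-x'\|^2\ge d$ except with probability $e^{-cd}$. On that event, $\mathrm{Cov}(F(x),F(x'))\le ve^{-D^2}$. Thus
$$\mathbb E\mathcal Z^2\le\exp(ve^{-D^2})+e^{v-cd}\le1+1/D.$$
Chebyshev's inequality gives $\mathbb P(\mathcal Z<1/2)\le C/D$.

For fixed $x\in\Sigma$, weighting by $e^{-F(x)-v/2}$ makes $(F_k(x)+a_k)_k$ a standard Gaussian vector. Its squared norm exceeds $D^6$ with probability at most $D^{-2}$. For $x\notin\Sigma$, we have $\mathbb Ee^{-f(x)-v/2}\le1$. Hence
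$$\mathbb E\int_{\mathcal T^c}e^{-f-v/2}d\gamma\le D^{-2}+\gamma(\Sigma^c).$$
Since $\int e^{-f-v/2}d\gamma\ge\mathcal Z$, the target $\pi_f\propto e^{-f}\gamma$ satisfies $\mathbb E\,\pi_f(\mathcal T)\ge1-C/D$.

**Step 3: the output fails the test.** Give the algorithm values and gradients of $F$, which determine those of $f$, and fix its random seed. Suppose it queries $x_1,\dots,x_n$ with $n<M$ and returns $X$.

Write $F_k(x)=\Xi(\Phi_k(x))$, where $\Xi$ is an isonormal process on a Hilbert space and the smooth feature maps $\Phi_k$ satisfy
$$\langle\Phi_k(x),\Phi_l(x')\rangle=\mathbf 1_{k=l}\,e^{-k\|x-x'\|^2/(2d)}.$$
Put $\Phi=\sum_ka_k\Phi_k$. Let $\mathcal V_j$ be the span of the first derivatives of $\Phi$ at $x_1,\dots,x_j$. Let $\mathcal S_j$ be the span of $\mathcal V_j$ and $\Phi(x_1),\dots,\Phi(x_j)$. Both spaces are determined before the $j$-th answer arrives, and $\dim(\mathcal S_j\ominus\mathcal V_j)\le j$.

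The first $j$ answers reveal exactly the restriction of $\Xi$ to $\mathcal S_j$. Represent this restriction by a vector $m_j\in\mathcal S_j$, with $m_0=0$. Induction on $j$, using the independence of orthogonal Gaussian components, gives two facts:

- Given the first $j-1$ answers, $m_j-m_{j-1}$ is standard Gaussian in $\mathcal S_j\ominus\mathcal S_{j-1}$.
- Given the first $j$ answers, $\Xi$ is still isonormal on $\mathcal S_j^\perp$.

Let $r=\sum_j\mathrm{Proj}_{\mathcal S_j\ominus\mathcal V_j}(m_j-m_{j-1})$. The summands are martingale differences, so $\mathbb E\|r\|^2\le\sum_{j\le n}j\le n^2$. Moreover, $m_n-r\in\mathcal V_n$, so we can write $m_n-r=\sum_i\partial_{w_i}\Phi(x_i)$ with $w_i\in\mathbb R^d$. Differentiating the covariance gives
$$\langle m_n-r,\Phi_k(X)\rangle=-a_k\,kE(k),\qquad E(k)=\sum_{i=1}^n\frac{\langle w_i,x_i-X\rangle}d\,e^{-k\|X-x_i\|^2/(2d)}.$$
The vectors $\Phi_k(X)$ are orthonormal. Given the answers, $F_k(X)$ has mean $\langle m_n,\Phi_k(X)\rangle$ and variance at most one. Therefore
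$$\mathbb E\sum_k\big(F_k(X)+a_kkE(k)\big)^2\le|\mathcal K|+n^2\le2D^4.$$
With probability at least $1-2D^{-2}$, this sum is at most $D^6$. If in addition $X\in\mathcal T$, then $a_k|1-kE(k)|\le2D^3$ for every $k$, that is,
$$\max_{k\in\mathcal K}\Gamma(1/k)\,|1-kE(k)|\le2D^9.$$
But each exponential in $E$ contributes rank at most one to $(E(z_i+z_j))_{i,j}$, so this matrix is singular. This contradicts Lemma 4. Hence $\mathbb P(X\in\mathcal T)\le2D^{-2}$.

**Conclusion.** Condition on the event that $f$ satisfies (3). On average, the target still gives $\mathcal T$ mass at least $1-C/D$, while the output lies in $\mathcal T$ with probability at most $C/D$. This proves the first statement.

An algorithm with error at most $\zeta$ outputs a point of $\mathcal T$ with probability at least $1-\zeta-C/D$. Apply Step 3 to this algorithm stopped after $M-1$ queries. It follows that the algorithm makes at least $M$ queries with probability at least $1-\zeta-C/D$. This proves the second statement.

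For Remark 2, include in $\mathcal V_j$ all derivatives of orders $1,\dots,p$. The bound on $\dim(\mathcal S_j\ominus\mathcal V_j)$ is unchanged. Each exponential in $E$ is now multiplied by a polynomial in $k$ of degree at most $p-1$, and so contributes rank at most $p$. The argument applies whenever $pn<M$. ∎

### C.3 Proof of Theorem 3

The assumptions give $\theta\le G\le\sqrt d$. Let $c_0\le1/64$ be a small universal constant, and put $a=c_0G$ and $b=c_0^2\theta\le c_0a$. Draw a uniformly random orthonormal pair $(e_1,e_2)$ and write $x_i=\langle e_i,x\rangle$.

Fix a smooth $\psi:\mathbb R^2\to[-1,1]$, supported in the disc of radius $1/2$, with $\psi(p,q)=q$ on the disc of radius $1/4$. With $\chi$ and $\Sigma$ as in §C.2, define
$$f(x)=-\chi(\|x\|/\sqrt d)\Big[ax_1+ab\,\psi\Big(\frac{x_1-a}a,\frac{x_2}a\Big)\Big].$$

**Modulus.** The first term has gradient at most $Ca$ and Hessian at most $Ca/\sqrt d$. The second has gradient at most $Cb$ and Hessian at most $Cb/a$. So $\nabla f$ has modulus at most
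$$Cc_0\big[G\min(1,r/\sqrt d)+\theta\min(1,r/G)\big].$$
By (4), this is at most $\omega(r)$ when $c_0$ is small.

**Target.** Let $\mathcal G=\Sigma\cap\{\|(x_1-a,x_2)\|\le a/4\}$. On $\mathcal G$, the measure $e^{-f}\gamma$ equals $e^{(a^2+b^2)/2}\,\mathcal N(ae_1+be_2,I)$. Its mass on $\Sigma\setminus\mathcal G$ is at most
$$e^{ab+a^2/2-a^2/32}\le e^{a^2/2-a^2/64}.$$
Its mass on $\Sigma^c$ is at most $2e^{3a\sqrt d+ab-cd}\le2e^{-cd/2}$ when $c_0$ is small.

Let $\mathcal T=\{\|x\|\le2\sqrt d,\ x_2\ge b/2\}$. The Gaussian $\mathcal N(ae_1+be_2,I)$ gives $\mathcal G\cap\mathcal T$ probability at least $1-C/\theta^2$. Hence $\pi_f(\mathcal T)\ge1-C/\theta^2$.

**Output.** The $n$ query points are independent of $(e_1,e_2)$. A query detects the second term of $f$ only if $\|x\|\le3\sqrt d$ and $x_1\ge a/2$. By the spherical cap bound, some query does so with probability at most $ne^{-a^2/72}$. This is at most $C/\theta^2$ when $n\le e^{a^2/144}$.

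Outside this event, the output equals the output $X'$ obtained when the second term is deleted. Given $e_1$, the point $X'$ is independent of $e_2$, so
$$\mathbb E[\langle e_2,X'\rangle^2\mid e_1,X']\le\|X'\|^2/(d-1).$$
Chebyshev's inequality gives $\mathbb P(X'\in\mathcal T)\le C/\theta^2$. Averaging over $(e_1,e_2)$ shows that the total variation error is at least $1-C/\theta^2$ for some pair. ∎

Sections C.1–C.3 use only (3), so they prove the first statement of Theorem 4. For its last statement, (4) gives $N(\eta)\ge\log^2G/(2\pi^2)$ and $N(\eta,\zeta)=N(\eta)+O_\zeta(\log G)$ as $G\to\infty$. The error terms in Theorems 1 and 2 are therefore $o(N(\eta))$. ∎
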